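# Iteration and Arithmetic Complexity of a Long-step Infeasible Interior Point Method for Second-order Cone Programming and its Warm Starting

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider second-order cone programming (SOCP) with $n$ variables, $p$ equality constraints and $k$ cones of arbitrary dimensions. Chen et al. (2022) proved that $O(k^{1/2}\log\epsilon^{-1})$ Newton steps on the homogeneous and self-dual model reduce the residuals and the complementarity gap by a factor $\epsilon$. We give a randomized infeasible interior point method (IPM) that achieves this reduction in $O(\log(n/\epsilon))$ iterations and
$$\tilde O\big((\mathrm{nnz}(A)+n+kp+p^{\omega})\log(2/\epsilon)\big)$$
arithmetic operations in total, where $\omega$ is a matrix multiplication exponent. With longer steps it needs $O(1+\log\epsilon^{-1}/\log n)$ iterations, each with a constant expected number of dense products and inversions of order $O(p)$. Any interior point can serve as a warm start.

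## 1 Introduction

An infeasible IPM does not need an initial point that satisfies the equality constraints, so it can reuse the solution of a nearby problem. The guarantee of Chen et al. (2022) for such a method has two costs. It uses $O(k^{1/2}\log\epsilon^{-1})$ Newton systems, and it must start in a narrow neighborhood of the central path. This paper removes both the factor $k^{1/2}$ and the neighborhood condition.

The square-root bound for feasible IPMs is due to Nesterov and Todd (1998), Tsuchiya (1999), and Monteiro and Tsuchiya (2000). Chen et al. transferred it to the homogeneous and self-dual (HSD) model of Ye, Todd and Mizuno (1994).

Other work lowers the total cost. We quote its bounds without the logarithmic accuracy factor, whose definition varies.

- Cohen, Lee and Song (2019) solve linear programs in $n^{o(1)}(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})$ time, where $\alpha$ is the dual exponent of matrix multiplication. Lee, Song and Zhang (2019) extend this to blocks of bounded dimension.
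- Wei and Ye (2023) solve general SOCP in $\tilde O(n^\omega+n^{2+o(1)}k^{1/6}+n^{2.5-\alpha/2+o(1)})$ time.
- For rectangular linear programs, van den Brand et al. (2021) obtain $\tilde O(np+p^{2.5})$. Liu et al. (2025) treat very tall problems with bounded blocks.
- Closest to our approach, Jiang, Kyng and Zöcklein (2026) solve linear programs in $O(\log(n/\epsilon))$ long steps. Each step consists of one projection, computed in $n^{\omega+o(1)}$ time, and $\tilde O(n^2)$ work of coordinate mirror descent.

Our bound $\tilde O(\mathrm{nnz}(A)+n+kp+p^\omega)$ holds for cones of any dimensions and assumes neither feasibility nor boundedness. It is never worse than $\tilde O(np+p^\omega)$, so it replaces $n^\omega$ by $np+p^\omega$ for SOCP, and $p^{2.5}$ by $p^\omega$ for linear programming. For $k\le p^{\omega-1}$ it matches the cost of solving one least squares problem by sketching, up to logarithms. Our iterations are not single Newton steps: each runs long sequences of cheap updates, all of which are included in the operation count.

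Several ideas come from earlier work.

- Making a long step by a stochastic first-order method is the idea of Jiang et al. (2026). Exponential potentials with sampling by squared entries appear in Carmon et al. (2020).
- Our damping term resembles the correction of Solodov and Tseng (1996).
- The weights are block Lewis weights (Cohen and Peng, 2015; Manoj and Ovsiankin, 2025). Lewis weights entered IPMs through Lee and Sidford (2019).
- Dyadic change detection and trees of sketches are used by van den Brand et al. (2020) and Dong, Lee and Ye (2021).

The new parts are an inner iteration that works on large cones without forming the preconditioned matrix, and an outer iteration that tolerates abrupt changes of the weights.

Section 2 states the model and the method. Section 3 proves the complexity bound, Theorem 4. Section 4 treats warm starting.

### 1.1 Notation and terminology

The part of a vector $v$ in the $i$-th cone is $v^{(i)}$, and the corresponding rows of a matrix $B$ form $B_i$. If $w$ has one entry per cone, $wv$ has parts $w_iv^{(i)}$, and similarly for matrices. For vectors, $u\preceq v$ means that $v-u$ is in the cone, and $u\prec v$ that it is in the interior. The Euclidean norm is $\|\cdot\|$. The leverage score of a row $f^T$ of a matrix $F$ of full column rank is $f^T(F^TF)^{-1}f$.

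We count operations on exact reals, including comparisons, square roots, exponentials, logarithms and uniform random draws. We fix any $\omega>2$ such that matrices of order $d$ can be multiplied in $O(d^\omega)$ operations. Positive definite matrices can then be inverted at the same cost. The notation $\tilde O$ hides powers of the logarithm $L$ defined in (3).

## 2 The SOCP problem and the infeasible IPM

### 2.1 The SOCP problem

The problem is $\min\{c^Tx:Ax=b,\ x\in\mathcal K\}$, where $A\in\mathbb R^{p\times n}$ has rank $p\ge1$. The cone $\mathcal K$ is a product of $k$ cones $\{v\in\mathbb R^{n_i}:v_1\ge\|v_{2:n_i}\|\}$, and $n_i=1$ gives a half-line.

A point $q=(x,y,s,\kappa,\tau)$ of the HSD model is *interior* if $x,s\succ0$ and $\kappa,\tau>0$. Its residuals and normalized gap are
$$r_p=Ax-b\tau,\quad r_d=A^Ty+s-c\tau,\quad r_g=b^Ty-c^Tx-\kappa,\quad \mu=\frac{x^Ts+\kappa\tau}{k+1}.$$
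The method of Chen et al. multiplies these four quantities by a common factor. Accordingly, given an interior $q_0$ and $\epsilon\in(0,1)$, we seek an interior $q$ with
$$(r_p,r_d,r_g,\mu)(q)=\epsilon\,(r_p,r_d,r_g,\mu)(q_0).\tag{1}$$
Equality matters here, since it excludes the uninformative point $\epsilon q_0$.

Until Section 4, write $x$ for $(x,\kappa)$ and $s$ for $(s,\tau)$, and append a half-line to $\mathcal K$. Put $N=n+1$, $d=p+1$, and
$$B=\begin{pmatrix}-A^T&c\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}0&-b\\b^T&0\end{pmatrix},\qquad \mathcal L=\{(\Delta x,Bh):B^T\Delta x=Ch\}.$$
The matrix $B$ has full column rank, and $C$ is skew-symmetric of rank at most two. For $h=(y,\tau)$ we have $s-Bh=(r_d,0)$ and $Ch-B^Tx=(r_p,r_g)$.

A move along $(\Delta x,Bh)\in\mathcal L$ therefore preserves all residuals, provided $y$ moves by the first $p$ entries of $h$. We always move $y$ in this way. Since $\Delta x^TBh=0$, the gap $\mu$ is affine along such a move.

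### 2.2 Important concepts about SOCP

On one cone, the Jordan product is $u\circ v=(u^Tv,\ u_1v_{2:n_i}+v_1u_{2:n_i})$, with unit $e=(1,0,\dots,0)$. The eigenvalues of $v$ are $v_1\pm\|v_{2:n_i}\|$. Their mean is $e^Tv$ and their mean square is $\|v\|^2$. Squares, inverses and exponentials are taken in this algebra, cone by cone.

**Lemma 1.** Inversion is convex and order-reversing on the interior of $\mathcal K$. Moreover,
$$(u+v)^2\preceq2u^2+2v^2,\qquad e^T\exp(u+v)\le\exp(u)^T\exp(v).$$

*Proof.* Choose pairwise anticommuting, traceless, symmetric orthogonal matrices $\Gamma_2,\dots,\Gamma_{n_i}$. The standard representation $v\mapsto v_1I+\sum_jv_j\Gamma_j$ preserves Jordan products and eigenvalues, and turns $u^Tv$ into the normalized trace of the product. The claims become the corresponding facts for symmetric matrices, the last being the Golden–Thompson inequality. **Q.E.D.**

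**Lemma 2.** For $z\succ0$ one can compute, in $O(N\log N)$ operations, a block diagonal matrix $D_z$ with $O(\log N)$ nonzeros per column. Both $D_z$ and $D_z^T$ map $\mathcal K$ onto itself, and
$$D_zz^{-1}=e,\qquad D_z^Te=z,\qquad (D_zv)^{-1}=D_z^{-T}v^{-1}\quad(v\succ0).$$

*Proof.* Consider one cone. Let $\mathbf T_z$ be the symmetric scaling of Tsuchiya (1999), which acts as $V\mapsto Z^{1/2}VZ^{1/2}$ in the representation above. It has the stated algebraic properties. So does $D_z=O\mathbf T_z=\mathbf T_{Oz}O$ for any orthogonal $O$ fixing $e$.

Choose $O$ to eliminate coordinates $3,\dots,n_i$ of $z$ by Givens rotations arranged as a balanced knockout tournament. Each round adds at most one nonzero to a column of $O$. The matrix $\mathbf T_{Oz}$ is diagonal except for a $2\times2$ block. **Q.E.D.**

Define
$$\beta_i=\lceil(n_i+\mathrm{nnz}(B_i))/d\rceil,\qquad Q=d+\sum_i\beta_i.$$
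Then $Q\le3N$ and
$$Qd=O(\mathrm{nnz}(A)+n+kp+p^2).\tag{2}$$
By Lemma 2, the rows of $(D_zB)_i$ can be split greedily into at most $\beta_i$ *pieces*, each with $O(d\log N)$ rows and nonzeros.

The *centrality* $\chi(q)\in(0,1]$ is the largest number $\chi$ with $s\succeq\chi\mu x^{-1}$. The initial points allowed by Chen et al. have $\chi\ge2/3$. Write $\chi_0,\mu_0$ for the values at $q_0$. Fix a parameter $R\in[2,N]$, let $c_0\ge1$ be the absolute constant of Lemma 3, and set
$$\bar w=c_0^4RQ,\quad T=\lceil\log_R(2\bar w)\rceil,\quad J=\Big\lceil\log_R\frac{\bar w}{\chi_0\epsilon}\Big\rceil,\quad L=\log(3NJ).\tag{3}$$

Weights $w$ are *admissible* for $z\succ0$ if:

- $w_i\ge\beta_i$ for all $i$, and $\sum_iw_i\le\bar w$;
- the leverage scores of $w^{-1/2}D_zB$ in cone $i$ sum to at most $w_i$.

Admissibility is unchanged when $z$ is multiplied by a positive scalar.

### 2.3 The infeasible IPM for SOCP

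Let $\mathcal Z$ be a list of interior vectors, each with its own weights, and let $a>0$. A *$(\mathcal Z,a,\rho_0)$-direction* is a pair $(\Delta x,\Delta s)\in\mathcal L$ such that every $z\in\mathcal Z$, with weights $w$, satisfies
$$awz^{-1}+\Delta s\succ0,\qquad \Delta x+\sum_{z'\in\mathcal Z}z'\succeq\rho_0\,aw\,(awz^{-1}+\Delta s)^{-1}.\tag{4}$$

Residuals are homogeneous of degree one and $\mu$ is homogeneous of degree two. The method therefore keeps the residuals fixed, increases $\mu$, and rescales once at the end.

**Algorithm 1.** The vector $x_0$ and each $z^t$ receive admissible weights from Lemma 4. Those of $z^t$ are denoted $w^t$ and are inherited by $z^t/2$.

1. Set $q=q_0$, $\mathcal Z=\{x_0\}$ and $a=\chi_0\mu_0/\bar w$.
2. While $\mu(q)<\mu_0/\epsilon$, perform the following iteration.
   - Set $z^0=x$.
   - For $t=1,\dots,T$, compute a $(\mathcal Z\cup\{z^{t-1}\},a,64R^2T^4)$-direction and divide it by $2T^2$ to get $(\Delta x^t,\Delta s^t)$. Define $z^t$ by
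   $$(z^t)^{-1}=\frac1{16R^2}\Big((z^{t-1})^{-1}+\frac{\Delta s^t}{aw^{t-1}}\Big).\tag{5}$$
   - Add $\sum_t(\Delta x^t,\Delta s^t)$ to $(x,s)$. Set $\mathcal Z=\{z^1/2,\dots,z^T/2\}$ and multiply $a$ by $R$.
3. Find the point of the segment $[q_0,q]$ with $\mu=\mu_0/\epsilon$, and return $\epsilon$ times that point.

## 3 Analysis of the complexity

We first count the iterations. We then construct the weights and a sketch, analyze the inner iteration and its cost, and use it to compute directions. The main theorem closes the section.

### 3.1 The improvement in each iteration

**Theorem 1.** If all weights are admissible, Algorithm 1 stops after at most $J$ iterations, and its output is interior and satisfies (1).

*Proof.* We maintain two invariants:

- (a) every $z\in\mathcal Z$ satisfies $0\prec z\preceq x$;
- (b) for every cone $i$, some $z\in\mathcal Z$, with weights $w$, satisfies $aw_i(z^{(i)})^{-1}\preceq s^{(i)}$.

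They hold initially. Since $w_i\ge1$, they imply $ax^{-1}\preceq s$ and hence $\mu\ge a$. It suffices to show that an iteration preserves them, because after $J$ iterations $a\ge\mu_0/\epsilon$.

Put $\alpha=1/(2T^2)$. By (4), the right side of (5) is interior. Using $\alpha^2\cdot64R^2T^4=16R^2$, Lemma 1 and the invariants, we obtain from (4)
$$\Delta s^t\succeq-\alpha s,\qquad \Delta x^t\succeq z^t-\alpha(Tx+z^{t-1}).$$
The new point $(x^+,s^+)$ consequently satisfies
$$x^+\succeq\tfrac12\sum_{t=1}^Tz^t,\qquad s^+\succeq s/2,\qquad s^+\succeq\Delta s^t\quad(1\le t\le T).$$
This proves (a).

For (b), fix a cone and omit its index. We have $a(z^0)^{-1}\preceq2s^+$. By (5), $a(z^t)^{-1}\preceq\gamma_ts^+$, where
$$\gamma_0=2,\qquad \gamma_t=\frac{\gamma_{t-1}+1/w^{t-1}}{16R^2}.$$
If $w^t\gamma_t\le1/(2R)$ for some $1\le t\le T$, then $z^t/2$ satisfies (b) with $Ra$ in place of $a$.

Otherwise $\gamma_{t+1}\le(1+2R)\gamma_t/(16R^2)\le\gamma_t/(4R)$ for $1\le t<T$. As $\gamma_1\le1/(4R^2)$, this gives $\gamma_T\le(4R)^{-T}/R\le1/(2R\bar w)$, a contradiction. **Q.E.D.**

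### 3.2 The weights and the sketch

We use the following published results.

**(P1)** (Chenakkod et al., 2024, Theorem 1.2.) There is a random matrix $\Omega$ with $O(d+\log\delta^{-1})$ rows and $\varsigma=O(\log^4(d/\delta))$ nonzeros per column, each $\pm\varsigma^{-1/2}$. With probability $1-\delta$ it preserves all norms in a given $d$-dimensional subspace within a factor two. If the ambient dimension is smaller than this number of rows, take $\Omega=I$.

**(P2)** (Achlioptas, 2003.) A normalized random sign matrix with $O(\varepsilon^{-2}\log\delta^{-1})$ rows preserves the squared norm of a given vector within $1\pm\varepsilon$, with probability $1-\delta$.

**(P3)** (Pinelis, 1994.) Suppose a martingale in a Euclidean space starts at zero, its increments have norm at most $u$, and their conditional second moments sum to at most $v$. Its final norm exceeds $t$ with probability at most $2\exp(-t^2/(2v+2ut/3))$.

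**(P4)** (Tropp, 2012.) A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $u$ and with total mean $I$, is at least $I/2$ with probability at least $1-d\exp(-1/(8u))$.

**(P5)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) For independent bounded random vectors $v_j$, independent random signs $\varepsilon_j$ and a bounded set $\mathcal H$,
$$\mathbb E\sup_{h\in\mathcal H}\sum_j\big(|v_j^Th|-\mathbb E|v_j^Th|\big)\le2\,\mathbb E\sup_{h\in\mathcal H}\sum_j\varepsilon_jv_j^Th.$$

**Lemma 3.** Let $F$ have $d$ independent columns and $\tilde O(Qd)$ rows and nonzeros. In $O(d^\omega)+\tilde O(Qd)$ operations one can overestimate all its leverage scores within an absolute factor $c_0$. The failure probability is at most $\exp(-c'L)$, for any fixed $c'$.

*Proof.* This is the method of Drineas et al. (2012). Form and invert $H=(\Omega F)^T\Omega F$, using (P1). The score of a row $f^T$ is within a factor four of $\|\Omega FH^{-1}f\|^2$. Multiply $\Omega FH^{-1}$ on the left by a matrix from (P2) with $O(L)$ rows, apply the result to every $f$, and rescale by a constant. **Q.E.D.**

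**Lemma 4.** Admissible weights for $z\succ0$ are obtained from $O(\log T)$ successful calls of Lemma 3.

*Proof.* We adapt the iteration of Cohen and Peng (2015). Let $M_i=(D_zB)_i^T(D_zB)_i$ and $H(w)=\sum_iM_i/w_i$. The leverage sum in cone $i$ is $\ell_i(w)=\mathrm{tr}(M_iH(w)^{-1})/w_i$. Define
$$\Theta(w)_i=\max\{\beta_i,\sqrt{w_i\ell_i(w)}\}.$$
This map is order-preserving, and $\Theta(tw)\le\sqrt t\,\Theta(w)$ for $t\ge1$. It therefore contracts the metric $\max_i|\log(w_i/w_i')|$ by a factor two. Its fixed point satisfies $w_i^*=\max\{\beta_i,\ell_i(w^*)\}$, so $\beta\le w^*\le d\beta$ and $\sum_iw_i^*\le Q$.

Start from $\beta$ and make $\lceil\log_2(4T)\rceil$ steps with estimated scores. Each step adds at most $\frac12\log c_0$ to the distance. Since $d\le R^T$, the result $w$ is within a factor $\varrho=c_0R^{1/4}$ of $w^*$. Hence
$$\Theta(\varrho^3w)\le\Theta(\varrho^4w^*)\le\varrho^2w^*\le\varrho^3w,\qquad \sum_i\varrho^3w_i\le\varrho^4Q=\bar w.$$
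Thus $\varrho^3w$ is admissible. **Q.E.D.**

From here through Section 3.5, fix $a>0$ and a list $\mathcal Z$ of at most $T+1$ vectors with admissible weights. Stack the matrices $w^{-1}D_zB$, $z\in\mathcal Z$, into $\hat B$, and put $\hat C=aC$. The index $i$ now runs over the cones of all copies, and $w$ lists all their weights. Put $F=w^{1/2}\hat B$. Stacking can only decrease leverage scores, so those of $F$ in cone $i$ sum to at most $w_i$.

**Lemma 5.** In $O(d^\omega)+\tilde O(Qd)$ operations one can construct $V_0=SF$, where $S$ has $O(d+L)$ rows, $\tilde O(1)$ nonzeros per column and entries of size at most $\exp(O(L))$. With probability at least $0.9$, for all $h$,
$$\|V_0h\|\ge\|Fh\|,\qquad \|V_0h\|_1\le\zeta\sum_iw_i\|\hat B_ih\|,\tag{6}$$
where $\zeta\ge1$ is a fixed multiple of $L^4$.

*Proof.* Let $f_j^T$, $1\le j\le N'$, be the rows of $F$, and let $\tilde\ell_j$ be the estimates of Lemma 3. Keep row $j$ independently with probability $\pi_j=\min\{1,c_1L(\tilde\ell_j+1/N')\}$, and scale it by $\pi_j^{-1/2}$. Call the result $S_0F$. For a large constant $c_1$, (P4) gives $\|S_0Fh\|\ge\|Fh\|/2$ for all $h$, with probability $0.99$. In applying (P4), deterministic terms may be split into small ones.

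For the analysis change coordinates so that $F^TF=I$. Let $a_j=f_j/\sqrt{\pi_j}$, so that $\|a_j\|\le1$. Let $v_j=a_j$ if row $j$ is kept, and $v_j=0$ otherwise. By Cauchy–Schwarz within each cone,
$$\|h\|_*:=\mathbb E\|S_0Fh\|_1=\sum_j\sqrt{\pi_j}\,|f_j^Th|\le O(\sqrt L)\sum_iw_i\|\hat B_ih\|.$$
If $\|h\|_*\le1$, then $h=\sum_l(\sqrt{\pi_l}f_l^Th)a_l$ lies in the convex hull of the $\pm a_l$. So (P5) gives
$$\mathbb E\sup_{\|h\|_*\le1}\|S_0Fh\|_1\le1+2\,\mathbb E\max_l\Big|\sum_j\varepsilon_jv_j^Ta_l\Big|.$$
Each sum on the right has terms bounded by one and variance $\|a_l\|^2\le1$. By (P3), the right side is $O(L)$.

Apply Markov's inequality and set $S=4\Omega S_0$. Then (P1) and $\|\Omega v\|_1\le\sqrt\varsigma\|v\|_1$ give (6). **Q.E.D.**

### 3.3 The inner iteration

Give the stacked space the inner product $\langle u,v\rangle=\sum_iw_iu^{(i)T}v^{(i)}$, and give $\mathbb R^m$ the standard one. From now on $|\cdot|$ is the induced norm on any product of these spaces, and $*$ denotes adjoints. Thus $\hat B^*v=\hat B^T(wv)$. Each coordinate of $\mathbb R^m$ counts as a piece. Cone $i$ has at most $w_i$ pieces.

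Let $W\in\mathbb R^{m\times d}$ be given, with $m=O(d+L)$. Put $G=\hat BW^T$ and $K=W\hat CW^T$; these products are never formed. Assume that
$$|Gu|\le|u|,\qquad |Ku|\le|u|\quad\text{for all }u,\qquad \|G_i\|_F\le1\quad\text{for all }i.\tag{7}$$
Let $1\le\rho\le\exp(O(L))$ and $0\preceq f_0\preceq\rho e$. Only $G^*f_0$ needs to be known. Set
$$P=m+\sum_iw_i,\qquad E=200\rho^2P,\qquad \Lambda=2+\log(2E).$$
The inner iteration finds $X$, $U$ and $\bar\sigma\succeq0$ with
$$X\succeq\rho(\bar\sigma+e)^{-1}-\Lambda e,\qquad GU\succeq\tfrac14\bar\sigma-\Lambda e,\qquad \|G^*(X-f_0)-KU\|_\infty\le\Lambda.\tag{8}$$

It stores $\theta=(\theta^x,\theta^s,\theta^u)$, with $\theta^x,\theta^s$ in the stacked space and $\theta^u\in\mathbb R^m$. This determines
$$\xi=\exp\theta^x,\quad \sigma=\exp\theta^s,\quad u=\sinh\theta^u,\quad g=(\xi,\sigma,u),\quad f=\rho(\sigma+e)^{-1},$$
and the residual
$$r=(r_1,r_2)=\big(Gu-\sigma,\ G^*(\xi+f-f_0)-Ku\big).$$
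Define the linear map
$$\mathcal N(Y_1,Y_2)=(-Y_1-GY_2,\ \ Y_1,\ \ Y_2-G^*Y_1-KY_2),$$
whose norm is at most four.

The coordinates of $\theta$ are divided into *groups*.

- Cone $j$ gives one group, consisting of its parts of $\theta^x$ and $\theta^s$. Its energy is $\Psi_j=w_je^T(\xi^{(j)}+\sigma^{(j)})$, and we put $\phi_j=w_j\xi^{(j)T}\sigma^{(j)}$.
- Each coordinate $j$ of $\theta^u$ is a group, with $w_j=1$, $\Psi_j=\cosh\theta_j^u$ and $\phi_j=0$.

Let $\Psi=\sum_j\Psi_j$ and $\gamma_j=2\Psi_j/w_j$. The eigenvalues of $\xi^{(j)}$ and $\sigma^{(j)}$ are at most $\gamma_j$. Hence every group satisfies
$$|g_j|^2\le\gamma_j\Psi_j,\qquad 0\le\phi_j\le\gamma_j\Psi_j.\tag{9}$$

Let $\lambda=10^5\log E$, let $M$ be the power of two in $[5\lambda E,10\lambda E)$, and put $\eta=1/M$ and $\vartheta=1/(8+8\log_2M)$.

The algorithm accumulates samples of $r$ in a vector $Y^t$. It changes $\theta_j$ only when group $j$ is *refreshed*. If this last happened at step $t_j$, the age and pending increment of the group at step $t$ are
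$$\alpha_j=\eta(t-t_j),\qquad \delta_j=\big(\mathcal N(Y^t-Y^{t_j})\big)_j.$$

**Algorithm 2.** Start with $\theta=0$, $Y^0=0$ and all $t_j=0$. For $t=1,\dots,M$:

1. Select each piece $I$ of $r$ independently with probability $\pi_I=1-\exp(-\eta\lambda(1+|r_I|^2))$. Obtain $Y^t$ from $Y^{t-1}$ by adding $\eta r_I/\pi_I$ on the selected pieces.
2. Declare group $j$ due if $t=M$, or if $\alpha_j\gamma_j\ge1/2000$, or if $|(\mathcal N(Y^t-Y^{t-2^l}))_j|>\vartheta\sqrt{w_j}$ for some $2^l$ dividing $t$.
3. Fail if a due group has $|\delta_j|>\sqrt{w_j}/2$. Otherwise refresh every due group: add $\delta_j-\frac34\alpha_j(\sigma^{(j)},\xi^{(j)})$ to $\theta_j$ for a cone, add $\delta_j$ for a scalar, and set $t_j=t$.
4. Fail if $\Psi>E$.

Let bars denote averages of the values used in step 1, and let $(Y_1,Y_2)=Y^M$. Return $X=\bar\xi+\bar f-Y_1$, $U=\bar u+Y_2$ and $\bar\sigma$.

While the algorithm runs, $\gamma_j\le2E$ and $|g|^2\le2E^2$. Also $|f-f_0|^2\le\rho^2P$, because $-\rho e\preceq f-f_0\preceq\rho e$. It follows that
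$$|r|\le5E,\qquad \eta|r|\le1/\lambda,\qquad \eta\gamma_j\le1/2000,\qquad \alpha_j\gamma_j\le1/1000.\tag{10}$$
We use the potential $\Phi=\sum_j\Phi_j$, where
$$\Phi_j=\Psi_j+\langle g_j,\delta_j\rangle-\alpha_j\phi_j+(3-1000\alpha_j\gamma_j)\gamma_j|\delta_j|^2.$$

**Lemma 6.** We always have $\Phi\ge\Psi/2$, and a refresh does not increase $\Phi$.

*Proof.* By (10), the coefficient in parentheses lies in $[2,3]$. Minimizing over $\delta_j$ and using (9) gives $\Phi_j\ge(1-\frac18-\frac1{1000})\Psi_j$.

Consider the refresh of a cone, omit its index, and put $v=\delta^x-\frac34\alpha\sigma$. Since $\|\delta^x\|\le1/2$, the eigenvalues of $v$ lie in $[-1,1]$. Lemma 1 gives
$$e^T\exp(\theta^x+v)\le\xi^T(e+v+v^2),\qquad v^2\preceq2(\delta^x)^2+\tfrac98\alpha^2\gamma\sigma.$$
Therefore
$$e^T\exp(\theta^x+v)\le e^T\xi+\xi^T\delta^x-\tfrac12\alpha\,\xi^T\sigma+2\gamma\|\delta^x\|^2.$$
Add the symmetric inequality for $\theta^s$ and multiply by the weight. The new $\Psi_j$, which equals the new $\Phi_j$, is at most the old $\Phi_j$.

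For a scalar group use $\cosh(\theta+\delta)\le\cosh\theta+\delta\sinh\theta+\delta^2\cosh\theta$, valid for $|\delta|\le1/2$. **Q.E.D.**

**Lemma 7.** The conditional expected change of $\Phi$ in one step is at most $\eta(3\rho^2P-|r|^2/4)$.

*Proof.* Put $v=\mathcal Nr$. Expanding and using $K^T=-K$ gives
$$\langle g,v\rangle=-|r|^2+\langle f-f_0,\ r_1+Gr_2+\sigma\rangle+\langle\xi,\sigma\rangle.$$
Here $\langle f-f_0,\sigma\rangle\le\langle f,\sigma\rangle\le\rho P$ and $|r_1+Gr_2|\le\sqrt2|r|$. Hence
$$\langle g,v\rangle-\sum_j\phi_j\le-\tfrac12|r|^2+2\rho^2P.\tag{11}$$

Write $Y^t-Y^{t-1}=\eta r+\nu$. The pieces of $\nu$ are conditionally independent and centered. From $1/\pi_I-1\le1/(\eta\lambda(1+|r_I|^2))$ and (10),
$$|\nu_I|\le1/\lambda,\qquad \mathbb E|\nu_I|^2\le\eta/\lambda.\tag{12}$$
In particular, the covariance operator of $\nu$ has norm at most $\eta/\lambda$. This gives $\mathbb E|(\mathcal N\nu)_j|^2\le16w_j\eta/\lambda$ for scalar groups. The same bound holds for a cone, because it has at most $w_j$ pieces and so
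$$\mathbb E|(\mathcal N\nu)_j|^2\le\big(2w_j+w_j\|G_j\|_F^2\big)\eta/\lambda.$$

Before the refreshes, the expected change of the last term of $\Phi_j$ is thus at most
$$\eta\big(6\gamma_j|\delta_j||v_j|-1000\gamma_j^2|\delta_j|^2+3\eta\gamma_j|v_j|^2+48\gamma_jw_j/\lambda\big)\le\eta\big(0.011|v_j|^2+96\Psi_j/\lambda\big).$$
The sum over $j$ is at most $\eta(|r|^2/4+\rho^2P)$. The other terms of $\Phi$ change in expectation by $\eta$ times the left side of (11). Lemma 6 finishes the proof. **Q.E.D.**

**Lemma 8.** Algorithm 2 returns a solution of (8) with probability at least $0.94$. If $r^t$ is the residual used at step $t$, set to zero after a failure, then
$$\mathbb E\sum_t\eta|r^t|^2\le20\rho^2P.\tag{13}$$

*Proof.* Freeze the process at a failure. Initially $\Phi\le2P$, so Lemma 7 gives
$$\mathbb E\Phi_{\rm final}+\tfrac14\mathbb E\sum_t\eta|r^t|^2\le5\rho^2P.$$
This proves (13). A failure in step 4 forces $\Phi_{\rm final}>100\rho^2P$, so it has probability at most $0.05$.

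Apply (P3) and (12) first across the pieces of one step, and then across the steps for one piece. Except with probability $2M\exp(-\lambda/1000)+2P\exp(-3\lambda/8)<0.01$, both of the following hold:

- every step has $|\nu|\le1/20$;
- every piece of the total noise $(\nu_1^\Sigma,\nu_2^\Sigma)$ has norm at most one.

On this event step 3 never fails. Indeed, $(t_j,t-1]$ is a union of at most $2+2\log_2M$ dyadic intervals, none of which made group $j$ due. They contribute at most $\sqrt{w_j}/4$ to $|\delta_j|$. Step $t$ contributes at most $4(1/\lambda+1/20)\le1/4$.

After the last refresh, $\theta=\mathcal NY^M-\frac34(\bar\sigma,\bar\xi,0)$. Moreover,
$$Y_1=G\bar u-\bar\sigma+\nu_1^\Sigma,\qquad Y_2=G^*(\bar\xi+\bar f-f_0)-K\bar u+\nu_2^\Sigma.$$
Substitution yields
$$X=\bar f+\tfrac14\bar\xi-\theta^s,\qquad GU=\tfrac14\bar\sigma-\theta^x-\nu_1^\Sigma,\qquad G^*(X-f_0)-KU=\theta^u-\nu_2^\Sigma.$$
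Since $\Psi\le E$, the eigenvalues of $\theta^x,\theta^s$ and the numbers $|\theta_j^u|$ are at most $\log(2E)$. Cone $i$ has at most $w_i$ pieces, so $\|(\nu_1^\Sigma)^{(i)}\|\le1$ and $\nu_1^\Sigma\preceq2e$. Finally, $\bar f\succeq\rho(\bar\sigma+e)^{-1}$ by Lemma 1. This proves (8). **Q.E.D.**

### 3.4 The cost of the inner iteration

**Theorem 2.** Under the assumptions of Section 3.3, a solution of (8) is found with probability at least $0.9$ in $\tilde O(\rho^2Pd)$ operations.

*Proof.* **Representation.** Absorb $\sqrt w$ into the coordinates. Both $\mathcal N$ and the map $(\xi+f,\sigma,u)\mapsto r$ have the form
$$y\mapsto v=v_0+A_0y+A_1A_2^Ty.$$
Here $A_0$ copies each piece, up to sign, to at most two pieces. The matrices $A_1,A_2$ have $O(d)$ columns and are assembled from $F$, $W$ and $W\hat C$. Each piece of their rows has $\tilde O(d)$ rows and nonzeros. We store $v_0+A_0y$ and $A_2^Ty$. Changing one piece of $y$, or evaluating one piece of $v$, then costs $\tilde O(d)$.

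Arrange the output pieces as the leaves of a binary tree of height at most $h_0=O(L)$. For $\mathcal N$, make every group a node. Draw a matrix from (P2) with accuracy $1/(4h_0)$. At each node store its product with $A_1$ and with $v_0+A_0y$, restricted to the coordinates below that node.

Building these sketches from the leaves upward costs $\tilde O(Pd)$. Maintaining them costs $\tilde O(d)$ per changed piece. They estimate the squared norm of $v$ below any node in $\tilde O(d)$ operations. Suppose for now that all estimates are accurate.

**Sampling.** Descend the tree of $r$, choosing children in proportion to their estimates. Piece $I$ is reached with a known probability that is at least $|r_I|^2/(2|r|^2)$. Make a Poisson number of descents, with mean $3\eta\lambda$ times the root estimate. Evaluate each piece reached, and use rejection to reduce its intensity to exactly $\eta\lambda|r_I|^2$.

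Add uniform Poisson samples of intensity $\eta\lambda$ per piece. The set of pieces obtained has exactly the law required in step 1. The expected cost is $\tilde O(d(1+\eta P+\eta|r|^2))$.

**Dyadic tests.** Keep one copy of the structure for each $l$. Its input is the increment of $Y$ in the current interval of length $2^l$, and it is reset by undoing its updates.

Explore only nodes with estimate at least $\vartheta^2/2$, and evaluate group $j$ exactly if its estimate is at least $\vartheta^2w_j/2$. This finds exactly the groups with $|v_j|>\vartheta\sqrt{w_j}$. The cost, including their refreshes, is $\tilde O(d(1+|v|^2))$. A further copy with input $Y^t$ supplies the increments $\delta_j$.

**Total cost.** By (13), sampling costs $\tilde O(\rho^2Pd)$ in expectation. There are fewer than $2M$ dyadic tests. For each $l$, Cauchy–Schwarz and orthogonality of martingale increments give
$$\mathbb E\sum_{t:\,2^l\mid t}|Y^t-Y^{t-2^l}|^2\le2\,\mathbb E\sum_t\eta|r^t|^2+2P/\lambda=O(\rho^2P).$$
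So the tests have expected cost $\tilde O(\rho^2Pd)$ as well.

Refreshes caused by age are scheduled in a priority queue. Each costs $\tilde O(w_jd)$ and satisfies $w_j\le4000\alpha_j\Psi_j$, so these weights sum to at most $4000E$. The final refresh costs $\tilde O(Pd)$. The averages and $\Psi$ are updated only at refreshes.

**Accuracy of the estimates.** Consider a modified process that uses exact sampling and exact tests whenever some estimate is inaccurate. For every choice of the sketches it has the law of Algorithm 2, so its trajectory is independent of them.

By (P2) and a union bound over $\exp(O(L))$ pairs of a query and a node, all estimates along this trajectory are accurate with probability $0.99$. In that case the implemented process agrees with it. Stop the computation at forty times the bound on the expected cost. Markov's inequality and Lemma 8 give the result. **Q.E.D.**

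### 3.5 The computation of the search directions

**Theorem 3.** For $1\le\rho_0\le\exp(O(L))$, a $(\mathcal Z,a,\rho_0)$-direction can be computed in $O(d^\omega)+\tilde O(\rho_0^2RQd)$ expected operations.

*Proof.* It suffices to find $X,h$ with
$$\hat B^*X=\hat Ch,\qquad e+\hat Bh\succ0,\qquad e+X\succeq\rho_0(e+\hat Bh)^{-1}.\tag{14}$$
To see this, let a superscript $z$ denote the copy belonging to $z$. Put $\Delta s=aBh$ and $\Delta x=\sum_zD_z^TX^z$, so that $(\Delta x,\Delta s)\in\mathcal L$. Lemma 2 gives
$$D_z(awz^{-1}+\Delta s)=aw(e+\hat Bh)^z,\qquad z+D_z^TX^z\succeq\rho_0aw(awz^{-1}+\Delta s)^{-1}.$$
Summing the last inequality over $z$ proves (4).

**Choice of $W$.** Draw $V_0$ from Lemma 5 and suppose that (6) holds. Put $H=V_0^TV_0$. As $\hat C$ has rank at most two, we can compute $Z\in\mathbb R^{d\times2}$ such that $Z^THZ=I$ and the range of $HZ$ contains that of $\hat C$. Then $\hat C=HZZ^T\hat C$. Set
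$$V=\begin{pmatrix}V_0\\(\hat CZ)^T\end{pmatrix},\qquad W=V(V^TV)^{-1}.$$
This costs $O(d^\omega)+\tilde O(d^2)$. We have $V^TW=I$, and $VW^T$ is an orthogonal projector.

We check (7). For $h=W^Tu$ and $h'=W^Tu'$,
$$|Gu|=\|Fh\|\le\|Vh\|\le\|u\|,\qquad |u^TKu'|\le\|Z^THh\|\,\|Z^T\hat Ch'\|\le\|u\|\|u'\|.$$
Also $W^TW=(V^TV)^{-1}$ is at most $(F^TF)^{-1}$ in the semidefinite order. Hence $w_i\|G_i\|_F^2$ is at most the leverage sum of cone $i$, which is at most $w_i$.

**Removal of the residual.** The right side of the second inequality in (6) is the support function of the compact convex set $\{\hat B^*v:\|v^{(i)}\|\le\zeta\text{ for all }i\}$. This set therefore contains $V_0^Tg$ whenever $\|g\|_\infty\le1$.

Choose $\rho=\tilde O(\rho_0)$ with $\rho\ge16(6\zeta\Lambda)^2\rho_0$. This is possible because $\Lambda$ depends logarithmically on $\rho$.

Starting from $g_0=0$, we construct vectors $g_t$ with $\|g_t\|_\infty\le\Lambda$. Given $g_{t-1}$, there exists $v$ with
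$$\hat B^*v=2V_0^Tg_{t-1},\qquad \|v^{(i)}\|\le2\zeta\Lambda.$$
The vector $f_0=4\zeta\Lambda e-v$ satisfies $0\preceq f_0\preceq\rho e$. Although $v$ is unknown, $G^*f_0=W\hat B^*f_0$ is known.

Repeat the algorithm of Theorem 2 until its output $(X,U,\bar\sigma_t)$ passes a direct check of (8). Write $G^*(X-f_0)-KU=(g_t,g_t')$ with $g_t'\in\mathbb R^2$, and set
$$X_t=X-4\zeta\Lambda e,\qquad h_t=W^TU+Zg_t'.$$
Multiplying the equation for $(g_t,g_t')$ by $V^T$ gives
$$\hat B^*X_t-\hat Ch_t=V_0^T(g_t-2g_{t-1}).\tag{15}$$
Since $|\hat BZg_t'|\le\sqrt2\Lambda$, we also have
$$X_t\succeq\rho(\bar\sigma_t+e)^{-1}-5\zeta\Lambda e,\qquad \hat Bh_t\succeq\tfrac14\bar\sigma_t-3\Lambda e.$$

After $t_*$ rounds put
$$h_\Sigma=\sum_{t=1}^{t_*}2^{-t}h_t,\qquad X_\Sigma=\sum_{t=1}^{t_*}2^{-t}X_t-2^{-t_*}w^{-1/2}S^Tg_{t_*}.$$
The weighted sum of (15) telescopes, so $\hat B^*X_\Sigma=\hat Ch_\Sigma$ exactly. By Lemma 5, some $t_*=O(L)$ makes all eigenvalues of the last correction at most one in absolute value. With $\Lambda_1=6\zeta\Lambda$, we get
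$$e+\frac{X_\Sigma}{\Lambda_1}\succeq\frac{\rho}{2\Lambda_1}(\bar\sigma_1+e)^{-1},\qquad e+\frac{\hat Bh_\Sigma}{\Lambda_1}\succeq\frac{\bar\sigma_1+e}{8\Lambda_1}.$$
By Lemma 1 and the choice of $\rho$, the pair $(X_\Sigma,h_\Sigma)/\Lambda_1$ satisfies (14).

**Expected cost.** Restart with a new $V_0$ if an operation is undefined, if more than $10t_*$ runs of Algorithm 2 are needed, or if a direct check of (14) fails. By Lemma 5 and Markov's inequality, an attempt succeeds with probability at least $0.8$. Since $P=\tilde O(RQ)$, each attempt has the stated cost. **Q.E.D.**

### 3.6 The complexity of the infeasible IPM

**Theorem 4.** Let $q_0$ be any interior point, $\epsilon\in(0,1)$ and $2\le R\le N$. With probability at least $0.9$, Algorithm 1 returns an interior point satisfying (1) after at most
$$J=O\Big(\frac{\log(N/(\chi_0\epsilon))}{\log R}\Big)$$
iterations and
$$J\cdot\Big[O(p^\omega\,T\log T)+\tilde O\big(R^5(\mathrm{nnz}(A)+n+kp+p^2)\big)\Big]$$
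operations, where $T=O(\log N/\log R)$. In particular:

(a) For $R=2$, the total cost is
$$\tilde O\Big((\mathrm{nnz}(A)+n+kp+p^\omega)\log\frac2{\chi_0\epsilon}\Big).$$

(b) For fixed $\delta\in(0,1)$ and $R=\max\{2,N^{\delta/5}\}$, we have
$$J=O\Big(1+\frac{\log(1/(\chi_0\epsilon))}{\log N}\Big),$$
and the total cost is $J\,[O(p^\omega)+\tilde O(n^\delta(\mathrm{nnz}(A)+n+kp+p^2))]$.

*Proof.* The weights require $O(JT\log T)$ calls of Lemma 3. For a large enough $c'$, all succeed with probability $0.99$, and then Theorem 1 applies.

Until the first unsuccessful call, at most $JT$ directions are computed, each with $\rho_0=64R^2T^4$. Theorem 3, Lemma 4 and (2) bound the expected cost up to that time by the displayed expression. Markov's inequality completes the proof. **Q.E.D.**

For example, suppose $p=\Theta(n)$ and $\chi_0\epsilon\ge n^{-O(1)}$. Part (b) with $\delta<\omega-2$ gives $O(1)$ iterations and $O(n^\omega)$ operations, with no logarithmic factor.

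## 4 Analysis of warm starting

We return to the original variables. Let $(x_o,y_o,s_o)$ be an approximate solution of an earlier problem, with $x_o\succ0$ and $s_o\succeq a_ox_o^{-1}$ for some $a_o>0$. For $\lambda\in[0,1]$, the warm start $q_w$ studied by Chen et al., following Skajaa, Andersen and Ye (2013), is
$$x_w=\lambda x_o+(1-\lambda)e,\quad s_w=\lambda s_o+(1-\lambda)e,\quad y_w=\lambda y_o,\quad \kappa_w=x_w^Ts_w/k,\quad \tau_w=1.$$
Their analysis restricts $\lambda$ so that $q_w$ stays in a narrow neighborhood. Here every $\lambda$ is allowed. Write $\mathcal E(q)=\max\{\|r_p\|,\|r_d\|,\mu\}$.

**Proposition 1.** Let $0<\epsilon_u<\mathcal E(q_w)$. With probability at least $0.9$, Algorithm 1 started at $q_w$ reaches $\mathcal E\le\epsilon_u$ within
$$\Big\lceil\log_R\frac{\bar w\,\mu(q_w)\,\mathcal E(q_w)}{\epsilon_u(\lambda\sqrt{a_o}+1-\lambda)^2}\Big\rceil$$
iterations.

*Proof.* In the matrix representation of Lemma 1, $s\succeq ax^{-1}$ says that $\begin{pmatrix}X&\sqrt aI\\\sqrt aI&S\end{pmatrix}$ is positive semidefinite. Taking a convex combination gives $s_w\succeq a_wx_w^{-1}$ with $a_w=(\lambda\sqrt{a_o}+1-\lambda)^2$. Hence $\kappa_w\tau_w\ge a_w$ as well, and $\chi(q_w)\ge a_w/\mu(q_w)$. Apply Theorem 4 and (3) with $\epsilon=\epsilon_u/\mathcal E(q_w)$. **Q.E.D.**

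For the cold start $q_c=(e,0,e,1,1)$, the bound is $\lceil\log_R(\bar w\mathcal E(q_c)/\epsilon_u)\rceil$. The warm start therefore has the smaller bound whenever $\mu(q_w)\mathcal E(q_w)\le a_w\mathcal E(q_c)/R$.

## 5 Conclusion

The residuals and gap of the HSD model of SOCP can be reduced at a cost of $\tilde O(\mathrm{nnz}(A)+n+kp+p^\omega)$ operations per digit, for cones of any dimensions. With long steps, inverse polynomial accuracy takes a constant number of iterations. A poorly centered initial point enters only through the logarithm of its centrality. The bounds are for a randomized method in exact arithmetic. We have not optimized the logarithmic factors or analyzed rounding errors.

## References

- D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.*, 2003.
- J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
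- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC 2021.
- Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. FOCS 2020.
- Y. Chen, G. Yang, L. Wang, Q. Gan, H. Chen. Iteration complexity of an infeasible interior point methods for seconder-order cone programming and its warmstarting. arXiv:2205.03570, 2022.
- S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. STOC 2024; arXiv:2311.10680.
- M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.
- M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
- S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC 2021.
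- P. Drineas, M. Magdon-Ismail, M. Mahoney, D. Woodruff. Fast approximation of matrix coherence and statistical leverage. *JMLR*, 2012.
- S. Jiang, R. Kyng, G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. T. Lee, A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.
- Y. T. Lee, Z. Song, Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT 2019.
- Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
- N. S. Manoj, M. Ovsiankin. The change-of-measure method, block Lewis weights, and approximating matrix block norms. SODA 2025.
- R. Monteiro, T. Tsuchiya. Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions. *Math. Program.*, 2000.
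- Yu. Nesterov, M. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 1998.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Skajaa, E. Andersen, Y. Ye. Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems. *Math. Program. Comput.*, 2013.
- M. Solodov, P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.*, 1996.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- T. Tsuchiya. A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming. *Optim. Methods Softw.*, 1999.
- M. Wei, G. Ye. Solving second-order cone programs deterministically in matrix multiplication time. MIT PRIMES manuscript, 2023.
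- Y. Ye, M. Todd, S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 1994.
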